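\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}

\title{A short proof of the consistency of learned covariate importance for matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Priority-Aware one-to-one Matching Algorithm (PAMA) of Zhang, Shi and Huang learns covariate weights from expert-matched pairs by maximizing a ratio of quadratic forms. Their main theorem says that the weights learned from $\dot\ell$ pairs in dimension $p$ lie within $O((1+\lambda_1)^3(p/\dot\ell)^{1/2})$ of the weights learned from a fully labeled database, where $\lambda_1$ is the largest eigenvalue of the covariance matrix. This paper gives a short, self-contained proof. The main step compares the objective at two points, the estimator and the leading principal axis. The proof inverts no matrix and invokes no perturbation theorem. The concentration bound it needs is proved directly, by comparing the volumes of two balls. The resulting inequality holds in finite samples, with the first power of $1+\lambda_1$ in place of the third.

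\medskip
\noindent\textit{Keywords:} Matching, covariate importance measure, relative consistency, Rayleigh quotient, sub-Gaussian concentration.
\end{abstract}

\section{Introduction}
In an observational study, experts can often tell which treated and control units are comparable, but they have time to pair only some of them. PAMA \citep{ZSH} turns the available pairs into a weight vector, which is then used to match the other units. Its theoretical support is a relative consistency theorem \citep[Theorem 4.3]{ZSH}: labeling the whole database would change the weights very little.

The original proof writes the weight vector as an eigenvector of one scatter matrix multiplied by the inverse of another. It splits this product into a main term and four errors, bounds the errors with the help of a cited covariance inequality, and concludes with the theorems of Weyl and Davis--Kahan.

We work with the objective itself. Both scatter matrices estimate the same covariance matrix $\Sigma$, and the estimator scores at least as well as the leading eigenvector of $\Sigma$. Once the denominator is cleared, this one inequality bounds the angle between the two vectors. The complete proof consists of this observation, one exponential moment bound, and a paragraph combining them.

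Section 2 uses three examples to explain how the hypotheses must be read, and Section 3 discusses earlier work. Section 4 defines the estimator and states the results. Section 5 contains closing remarks, and the proofs are in the Appendix.

\section{Motivating Examples}\label{sec:examples}
Three conventions are used in the proof of \citet{ZSH} without being listed in their Assumption 1. Their Lemma A.1 applies a covariance inequality for independent samples to the within-pair differences, so distinct pairs are taken to be independent. The same lemma takes the covariance of these differences to be $2\Sigma$, as it is when the two members of a pair are uncorrelated. Finally, their eigengap is proportional to the ridge parameter $\lambda$, which is treated as a positive constant.

We adopt the same conventions, and none of them can simply be deleted. Let $\Sigma=\diag(2,1,\dots,1)$, and let every observation have law $\mathcal N(0,\Sigma)$. Let the database consist of two independent, identically distributed halves of $p^2$ pairs each, the first half being labeled. The listed assumptions then hold in each of the following designs.
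\begin{enumerate}[label=(\alph*)]
\item \textbf{No penalty.} All observations are independent, and $\lambda=0$.
\item \textbf{Dependent pairs.} Each half repeats a single pair of independent observations, and $\lambda=1$.
\item \textbf{Correlated partners.} The pairs are independent, each is jointly Gaussian with cross-covariance $\diag(0,\frac12,\dots,\frac12)$, and $\lambda=1$.
\end{enumerate}
Relative consistency fails in all three (Proposition \ref{prop:examples}). The examples play no part in the proof of the theorem.

\section{Review of Related Methods}
The proof of \citet{ZSH} is the only earlier proof of the theorem known to us. It applies the symmetric forms of Weyl's inequality and of the $\sin\theta$ theorem \citep{DK} to a product of two symmetric matrices. Such a product need not be symmetric, so that step requires a further argument. One alternative is the perturbation theory of definite matrix pairs \citep{Stewart}, used in statistics by \citet{Tan}. Another is the perturbation theory of trace ratios \citep{ZY,Ferrandi}. Each imports a general theorem whose separation parameters must then be estimated for the problem at hand.

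Our deterministic step combines two older ideas. Replacing a ratio by a difference goes back at least to \citet{Dinkelbach}. Bounding an angle by a loss of explained variance is the curvature argument that \citet{VL} use for principal components. The choice that keeps the present proof short is to form the difference at the value the \emph{sample} ratio takes on the \emph{population} axis. The difference is then a positive multiple of $\Sigma$ plus a small symmetric error, and no sample eigengap has to be estimated.

The covariance bound we need is classical \citep[Theorem 6.5]{Wainwright}, and is usually proved with a net. We instead average a moment generating function over directions, in the spirit of \citet{LPC} and of the variational method in \citet{Zh}. The scalar estimates in that step are textbook ones. Writing a sum over all ordered pairs of distinct indices as an average of sums of independent terms is due to \citet{Hoeffding}.

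\section{The Proposed Analysis of PAMA}
\subsection{The Estimator from Paired Observations}
The master database consists of control--treatment pairs $(x_k,y_k)\in\mathbb R^p\times\mathbb R^p$, $1\le k\le\dot\ell+\ddot\ell$, with $p\ge2$. The first $\dot\ell$ pairs are labeled. Put $z_{ij}=(x_i-y_j)/\sqrt2$, and from the first $n$ pairs form
\begin{equation}\label{eq:def}
W=\frac1n\sum_{i=1}^n z_{ii}z_{ii}^T,\qquad
B=\frac1{n(n-1)}\sum_{i\ne j}z_{ij}z_{ij}^T,\qquad
R(\beta)=\frac{\beta^TB\beta}{\beta^TW\beta+\lambda/2}.
\end{equation}
For a unit vector $\beta$, the loss, reward and penalty of \citet{ZSH} are $2\beta^TW\beta$, $2(1-1/n)\beta^TB\beta$ and $\lambda$. Their objective, the reward divided by the sum of loss and penalty, is therefore $(1-1/n)R(\beta)$. Thus their estimators $\hat\beta^{(0)}$ and $\hat\beta^*$ are maximizers of $R$ on the unit sphere, for $n=\dot\ell$ and $n=\dot\ell+\ddot\ell$ respectively.

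We write $\|\cdot\|$ for the Euclidean and spectral norms. For unit vectors $\beta$ and $u$,
\begin{equation}\label{eq:dist}
\dist(\beta,u):=\|\beta\beta^T-uu^T\|=\sqrt{1-(\beta^Tu)^2}=\tfrac12\|\beta-u\|\,\|\beta+u\|.
\end{equation}
Indeed, the symmetric matrix $\beta\beta^T-uu^T$ has rank at most two, trace zero and squared Frobenius norm $2-2(\beta^Tu)^2$, while $\|\beta\pm u\|^2=2\pm2\beta^Tu$.

\subsection{Asymptotic Properties of $\hat\beta$}
A random vector $x$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{v^Tx}\le e^{\sigma^2\|v\|^2/2}$ for all $v\in\mathbb R^p$. Items (i)--(iv) below are Assumption 1 of \citet{ZSH}, and item (v) records the conventions of Section \ref{sec:examples}.

\begin{assumption}\label{assmp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $x_k$ and $y_k$ has mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$.
\item $\gamma:=\lambda_1-\lambda_2\ge c>0$.
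\item $(1+\lambda_1)^6p=o(\min\{\dot\ell,\ddot\ell\})$.
\item Every $x_k$ and $y_k$ is $\sigma$-sub-Gaussian.
\item The pairs $(x_k,y_k)$ are independent, $\mathrm{Var}(x_k-y_k)=2\Sigma$, and $\lambda>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. If (i), (ii), (iv) and (v) hold and $\dot\ell\ge2p$, then with probability at least $1-4e^{-p}$,
\begin{equation}\label{eq:main}
\dist(\hat\beta^{(0)},\hat\beta^*)\le \frac{K\sigma^2}{\gamma}\Big(1+\frac{\lambda_1}{\lambda}\Big)\sqrt{\frac p{\dot\ell}}.
\end{equation}
In particular, under Assumption \ref{assmp} with constants $c,\sigma,\lambda$, as $p,\dot\ell,\ddot\ell\to\infty$,
\[
\dist(\hat\beta^{(0)},\hat\beta^*)=O\Big((1+\lambda_1)\sqrt{p/\dot\ell}\Big)
\]
with probability tending to one.
\end{theorem}

Since $1+\lambda_1\le(1+\lambda_1)^3$, this contains Theorem 4.3 of \citet{ZSH}, whose bound is obtained from $O_p$ estimates and is likewise a statement in probability. Their condition on the limit of $\dot\ell/\ddot\ell$ is not needed. The next statement shows why (v) has to be recorded.

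\begin{proposition}\label{prop:examples}
In each of the designs (a)--(c) of Section \ref{sec:examples}, with ties between maximizers broken symmetrically at random,
\[
\liminf_{p\to\infty}\mathbb P\big\{\dist(\hat\beta^{(0)},\hat\beta^*)\ge\tfrac13\big\}\ge\tfrac12 .
\]
\end{proposition}

\noindent Both results are proved in the Appendix.

\section{Discussion}
The ridge penalty enters the proof at one place. It keeps the objective at the principal axis below one by a margin of order $\lambda/(\lambda+\lambda_1)$, and the reciprocal of this margin is the factor $1+\lambda_1/\lambda$ in \eqref{eq:main}. The event on which \eqref{eq:main} is proved does not involve $\lambda$. The two fits may therefore use different, cross-validated penalties, provided the smaller one is put in the bound.

If $\sigma$ is fixed, then $\lambda_1\le\sigma^2$ is bounded, and lowering the exponent affects only constants. The gain matters when $\sigma$ grows with $p$: inequality \eqref{eq:main} still gives the cubic rate whenever $\sigma^2=O((1+\lambda_1)^2)$, which includes all Gaussian designs satisfying the other assumptions. Like the original theorem, the result concerns the initial estimator and says nothing about the self-taught iterations. Example (c) shows that a theory for correlated partners needs a condition on the pairing as well as on $\Sigma$.

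\appendix
\section{Collection of Technical Proofs}
Throughout, $u$ is a unit eigenvector of $\Sigma$ for $\lambda_1$, and $\kappa=1+\lambda_1/\lambda$.

\subsection{Lemmas}
\begin{lemma}\label{lem:compare}
Let $B,W$ be positive semidefinite, let $\lambda>0$, and put $\delta=\|B-\Sigma\|+\|W-\Sigma\|$. Every unit vector $\beta$ with $R(\beta)\ge R(u)$ satisfies $\dist(\beta,u)\le8\kappa\delta/\gamma$.
\end{lemma}

\begin{proof}
We may assume $\delta\le\lambda/4$, since otherwise the bound exceeds one. Put $s=\dist(\beta,u)$ and $\mu=R(u)\ge0$. Then
\[
1-\mu=\frac{\lambda/2+u^T(W-B)u}{\lambda/2+u^TWu}\ge\frac{\lambda/4}{\lambda+\lambda_1}=\frac1{4\kappa}.
\]
In particular $\mu<1$, so $B-\mu W=(1-\mu)\Sigma+H$ with $H$ symmetric and $\|H\|\le\delta$. Clearing denominators in $R(\beta)\ge\mu=R(u)$ gives
\[
\beta^T(B-\mu W)\beta\ \ge\ \mu\lambda/2\ =\ u^T(B-\mu W)u .
\]
Since $\beta^T\Sigma\beta\le\lambda_1(1-s^2)+\lambda_2s^2=u^T\Sigma u-\gamma s^2$, this inequality and \eqref{eq:dist} yield
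\[
\frac{\gamma s^2}{4\kappa}\le(1-\mu)(u^T\Sigma u-\beta^T\Sigma\beta)\le\beta^TH\beta-u^THu=(\beta-u)^TH(\beta+u)\le2\delta s.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
Let $z_1,\dots,z_m\in\mathbb R^p$ be independent and $\tau$-sub-Gaussian, with $m\ge p$, and put $D=\frac1m\sum_k(z_kz_k^T-\E z_kz_k^T)$. Then
\[
\E\exp\Big(\frac{\sqrt{pm}}{24\tau^2}\,\|D\|\Big)\le e^{3p}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\tau=1/2$. Fix $v$ with $\|v\|\le1$ and let $\xi=v^Tz_k$. With $G$ an independent standard normal variable, $\E e^{\xi^2}=\E e^{\sqrt2G\xi}\le\E e^{G^2/4}=\sqrt2$. For $|t|\le1$, the exponential series then gives
\[
\E e^{t\xi^2}\le1+t\,\E\xi^2+t^2(\E e^{\xi^2}-1)\le\exp(t\,\E\xi^2+t^2/2).
\]
Multiplying over $k$ and taking $t=\pm\sqrt{p/m}$, we obtain
\begin{equation}\label{eq:one}
\E\exp\big(\sqrt{pm}\,|v^TDv|\big)\le2e^{p/2}.
\end{equation}

Let $q$ be a unit eigenvector of $D$ with eigenvalue $\pm\|D\|$. The ball of radius $1/4$ about $3q/4$ lies in the unit ball and fills a fraction $4^{-p}$ of it. Its points have the form $v=rq+w$ with $r\ge1/2$, $w\perp q$ and $\|w\|\le1/4$, so they satisfy $|v^TDv|\ge(r^2-\|w\|^2)\|D\|\ge\|D\|/6$. Hence, with $\nu$ the uniform law on the unit ball,
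\[
\exp\big(\sqrt{pm}\,\|D\|/6\big)\le4^p\int\exp\big(\sqrt{pm}\,|v^TDv|\big)\,d\nu(v).
\]
By \eqref{eq:one}, the right side has expectation at most $2\cdot4^pe^{p/2}\le e^{3p}$.
\end{proof}

\subsection{The Theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n\in\{\dot\ell,\dot\ell+\ddot\ell\}$ and let $m=\lfloor n/2\rfloor\ge\max\{p,n/4\}$. By the Cauchy--Schwarz inequality, each $z_{ij}$ is $\sqrt2\sigma$-sub-Gaussian. The $n$ terms of $W$ are independent. The matrix $B$ is the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of
\[
\frac1m\sum_{k=1}^m z_{\pi(k),\pi(m+k)}\,z_{\pi(k),\pi(m+k)}^T,
\]
and these $m$ terms are independent because they use disjoint sets of pairs. With $a=\sqrt{pn}/(96\sigma^2)$, Lemma \ref{lem:moment} and the convexity of $D\mapsto e^{a\|D\|}$ therefore give
\begin{equation}\label{eq:both}
\E e^{a\|W-\E W\|}\le e^{3p},\qquad \E e^{a\|B-\E B\|}\le e^{3p}.
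\end{equation}
By Markov's inequality, each of the two norms exceeds $4p/a$ with probability at most $e^{-p}$. By (i) and (v), $\E W=\E B=\Sigma$. So with probability at least $1-4e^{-p}$, we have $\delta\le8p/a\le768\,\sigma^2(p/\dot\ell)^{1/2}$ for both values of $n$. Apply Lemma \ref{lem:compare} to each term on the right of
\[
\dist(\hat\beta^{(0)},\hat\beta^*)\le\dist(\hat\beta^{(0)},u)+\dist(\hat\beta^*,u).
\]
This proves \eqref{eq:main} with $K=16\cdot768$. The asymptotic statement follows because $\gamma\ge c$ and because (iii) eventually forces $\dot\ell\ge2p$.
\end{proof}

\subsection{The Examples}
\begin{proof}[Proof of Proposition \ref{prop:examples}]
In each design, the law of $\hat\beta^{(0)}$ is invariant under orthogonal maps of the last $p-1$ coordinates. Its first coordinate tends to zero in probability, for the following reasons.
\begin{enumerate}[label=(\alph*)]
\item The vector $\Sigma^{1/2}\hat\beta^{(0)}$ maximizes the scale-invariant ratio built from the whitened data, so its direction is uniform on the sphere.
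\item Here $B=W=z_{11}z_{11}^T$, so $\hat\beta^{(0)}=\pm z_{11}/\|z_{11}\|$ with $z_{11}\sim\mathcal N(0,\Sigma)$.
\item Here $\E B=\Sigma$ and $\E W=\diag(2,\frac12,\dots,\frac12)$. The proof of \eqref{eq:both} did not use the value of $\E W$. So, uniformly on the sphere, $R(\beta)=(1+\beta_1^2)/(1+\frac32\beta_1^2)+o_p(1)$, and this fraction is strictly decreasing in $\beta_1^2$.
\end{enumerate}
Let $\hat\beta'$ be the estimator computed from the second half of the database. It is an independent copy of $\hat\beta^{(0)}$. With $\varepsilon=\E(\hat\beta^{(0)}_1)^2\to0$, invariance gives
\[
\E\langle\hat\beta^{(0)},\hat\beta'\rangle^2=\varepsilon^2+\frac{(1-\varepsilon)^2}{p-1}\to0,
\]
so $\dist(\hat\beta^{(0)},\hat\beta')\to1$ in probability. This distance is at most $\dist(\hat\beta^{(0)},\hat\beta^*)+\dist(\hat\beta',\hat\beta^*)$. With probability tending to one, at least one of the two summands is therefore $1/3$ or more. Exchanging the halves shows that they have the same law, and the claim follows.
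\end{proof}

\end{document}
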